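\documentclass[11pt]{scrartcl}
\usepackage[a4paper,total={16cm,24cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\lev}{\operatorname{lev}}

\title{Reaching the Core of Approval-Based Committee Elections from Objections Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A committee of $k$ out of $m$ candidates is in the \emph{core} of an approval election if no coalition of voters strictly prefers a set of candidates that it could afford with its share of the seats. The core is now known to be non-empty. We ask whether it can be reached without collecting ballots. A chair proposes committees, and whenever a proposal is unstable, she is told one adversarially chosen set of candidates that blocks it. She never learns who objected. We give a deterministic rule that reaches the exact core after $O(k^3m)$ objections, for any number of voters. If voters approve at most $b\ge1$ candidates on average, it needs only $O(k^3b\log(2kb))$ objections, for any $m$. A second rule needs $2^{O(k^2\log^2k)}$ objections in every election. We then show that these are essentially the only possibilities: for all sufficiently large $k$, every deterministic rule can be made to receive $\min\{\lfloor m/(2k)\rfloor,2^{\lfloor k^{1/15}\rfloor}\}$ objections. Our bounds count objections, not computation time. We leave open whether a randomized rule can always reach the core after a number of objections polynomial in $k$ alone.
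\end{abstract}

\tableofcontents

\section{Introduction}

In an approval-based committee election, each voter approves some of $m$ candidates, and $k$ of the candidates must be elected. \citet{aziz2017} proposed to judge a committee $W$ by the objections that can be raised against it. A set $T$ of candidates is a successful objection if at least a $|T|/k$ fraction of the voters approve more members of $T$ than of $W$. The committees without a successful objection form the \emph{core}.

This definition suggests a procedure: propose a committee, hear an objection, revise the proposal, and repeat. \citet{peters2025} analyzed one such procedure, the recursive PAV rule. It starts from a local optimum of Proportional Approval Voting (PAV), permanently seats the members of each objection, and reruns PAV for the remaining voters and seats. By enumerating the possible \emph{histories} of proposals and objections, he showed that the rule reaches the core when $m\le15$. He also showed that it can fail when $m=16$. The existence of core committees has since been proved by \citet{bgp2026}. They optimize an objective function computed from the ballots, and objections play no part in the definition of their rule.

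We return to the procedural question, in a demanding form. Are objections \emph{by themselves} enough to find the core? We consider a chair who knows the candidates and the committee size, and nothing else. When she proposes an unstable committee, she is told one successful objection $T$, chosen by an adversary. She does not learn who supports $T$, or how many voters there are, or any approval of any voter. \citet{connor2026} recently studied learning from violations for two weaker axioms, PJR+ and EJR+. A violation of those axioms points to a single candidate who deserves a seat. A core objection is harder to interpret. It can mix winners with losers, its supporters can want different parts of it, and it can contain candidates whom nobody approves.

Let $D(m,k)$ be the number of objections that the best deterministic chair receives in the worst case. Trying all committees gives $D(m,k)<\binom mk$. We prove that, for all sufficiently large $k$ and all $m\ge k$,
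\begin{equation}\label{eq:main}
\min\Big\{\Big\lfloor\frac m{2k}\Big\rfloor,\ 2^{\lfloor k^{1/15}\rfloor}\Big\}
\ \le\ D(m,k)\ \le\
\min\Big\{2k(k+1)^2(m+1),\ 2^{O(k^2\log^2k)}\Big\}.
\end{equation}
The upper bounds hold for every $k$, and neither depends on the number of voters.

Thus, polynomially many anonymous objections always lead to the exact core (Theorem~\ref{thm:candidates}). The chair maintains a fictitious electorate, proposes a committee that is stable for it under the Droop quota, and increases the weight of the fictitious voters who would have supported the objection. The gap between the Droop quota and the Hare quota drives the convergence. The same rule does much better when ballots are short. If the average ballot has at most $b\ge1$ candidates, it receives $O(k^3b\log(2kb))$ objections, however many candidates stand, and it does not need to know $b$.

The proofs of the upper bounds are short, given the theorem of Becker, Greger and Peters. Most of our work goes into the lower bound. With access to the ballots, $O(k^2\log k)$ well-chosen swaps reach the core, so one might expect a similar number of objections to be enough. We show that it is not. Suppose that the adversary answers every proposal by naming $\lfloor k/2\rfloor$ candidates who have never been mentioned. Then, whatever the chair proposes, there is a single electorate for which the first $2^{\lfloor k^{1/15}\rfloor}$ answers are all successful objections (Theorem~\ref{thm:fresh}). Hence the linear dependence on $m$ is right, up to a factor polynomial in $k$, until $m$ is exponential in a power of $k$. The same is true of the dependence on $b$, up to a further logarithm.

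Two limitations should be stated. We do not claim that our rules run in polynomial time. Also, the lower bound is for deterministic rules. Against a profile fixed in advance, randomization defeats our adversary exponentially faster (Section~\ref{sec:random}), although we do not know whether it defeats every adversary.

\section{Related Work}

\paragraph{Existence of the core.}
\citet{peters2025} proved that the core is non-empty when $k\le8$ or $m\le15$. We take from his paper the view of a history as a system of linear inequalities in the unknown ballot frequencies. \citet{bgp2026} proved existence in general, including for the Droop quota, and gave a polynomial-time algorithm that reads the ballots. Both of our upper bounds use their result.

\paragraph{Learning from violations.}
The closest work is that of \citet{connor2026}, who asks how many rejected proposals are needed to reach PJR+ or EJR+ when the profile is hidden. Our model adapts his question to the core. Earlier, \citet{bei2013} and \citet{egk2020} studied how to find a stable matching from reported blocking pairs. All these models resemble the equivalence queries of \citet{angluin1988}. We are not aware of earlier bounds for the committee core under such feedback.

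\paragraph{Incomplete ballots.}
\citet{halpern2023} find proportional committees by asking each voter about a subset of the candidates, and \citet{kehne2026} does so from a sample of the ballots. In these models the algorithm observes approvals. In ours it never does.

\paragraph{Techniques.}
Our reweighting step is the multiplicative weights method \citep{lw1994}, applied to the set of all possible ballots in the way that \citet{hr2010} apply it to a universe of database records. \citet{cheng2020} use multiplicative weights for a different purpose, to compute stable lotteries from a known profile. Our lower bound uses two standard devices: peeling a sparse graph into logarithmically many layers \citep[as in][]{be2010}, and the first-moment bound on monotone subsequences \citep{hammersley1972}.

\section{Preliminaries}

Let $C$ be a set of $m$ candidates and let $1\le k\le m$. A \emph{committee} is a subset of $C$ of size $k$. A \emph{ballot} is any subset $A\subseteq C$, and $u_A(X)=|A\cap X|$ is its utility for $X\subseteq C$. A \emph{profile} $P$ is a probability distribution over ballots with rational probabilities. Its \emph{average ballot length} is $\sum_AP(A)|A|$. We write $[r]=\{1,\dots,r\}$ and $H(r)=1+\frac12+\dots+\frac1r$, with $H(0)=0$.

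A \emph{potential deviation} is a non-empty set $T\subseteq C$ with $|T|\le k$. A ballot $A$ \emph{supports} $T$ against $W$ if $u_A(T)>u_A(W)$, and $P(T\succ W)$ denotes the total probability of such ballots. The deviation is \emph{successful} if $P(T\succ W)\ge|T|/k$. A committee is \emph{core stable} if it has no successful deviation. It is \emph{Droop core stable} if $P(T\succ W)\le|T|/(k+1)$ for every potential deviation $T$.

\begin{definition}
A \emph{potential history} is a list $(W_1,T_1),\dots,(W_r,T_r)$ of committees and potential deviations. It is a \emph{history} if there is a profile for which each $T_s$ is a successful deviation from $W_s$.
\end{definition}

Unlike \citet{peters2025}, we put no restriction on how the committees are chosen.

A \emph{ballot-free rule} chooses the next committee as a function of $C$, $k$ and the history so far. It is run on a fixed hidden profile. If its proposal is core stable, the run ends. Otherwise, the rule receives an \emph{objection}, which is an arbitrary successful deviation from the proposal. Rules are deterministic except in Section~\ref{sec:random}. We let $D(m,k)$ be the least $r$ such that some ballot-free rule receives at most $r$ objections, for every profile and every choice of objections.

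We use the existence theorem in the following form.

\begin{theorem}[\citealp{bgp2026}]\label{thm:bgp}
Let $P$ be a profile and let $\frac1{k+1}<q\le\frac1k$. There is a function $\Phi$ from committees to $[0,H(k)]$ with the following property. If $T$ is a potential deviation with $P(T\succ W)\ge q|T|$, then there are $x\in W$ and $y\in T\setminus W$ with
\[
\Phi\big((W\setminus\{x\})\cup\{y\}\big)\ge\Phi(W)+q-\tfrac1{k+1}.
\]
Consequently, every profile has a Droop core stable committee.
\end{theorem}

For the last sentence, take a committee that maximizes $\Phi$ for a sequence of values of $q$ tending to $\frac1{k+1}$. Appendix~\ref{app} derives the displayed constant from their objective function.

\section{Small Committee Size}

Theorem~\ref{thm:bgp} says that every objection contains a useful candidate. The chair cannot tell which candidate it is, or whom it should replace, but she can try all possibilities.

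\begin{theorem}\label{thm:seats}
For all $m\ge k$, we have $D(m,k)\le(k^2+1)^{k(k+1)H(k)}$.
\end{theorem}

\begin{proof}
The rule builds a tree of committees with an arbitrary root and proposes its nodes in breadth-first order. When a node $W$ receives the objection $T$, its children are the at most $k^2$ committees $(W\setminus\{x\})\cup\{y\}$ with $x\in W$ and $y\in T\setminus W$.

Apply Theorem~\ref{thm:bgp} to the hidden profile with $q=1/k$. Every node that receives an objection has a child whose $\Phi$-value is larger by at least $1/(k(k+1))$. Let $d=\lfloor k(k+1)H(k)\rfloor$. If all nodes of depth at most $d$ received objections, some node of depth $d+1$ would have a value above $H(k)$. So the run ends after at most $\sum_{j=0}^dk^{2j}\le(k^2+1)^d$ proposals.
\end{proof}

\section{Few Candidates or Short Ballots}

The rule in this section keeps a weight for every conceivable ballot, and treats the normalized weights as a fictitious profile. It proposes a Droop core stable committee for that profile. An objection $T$ then has support at most $|T|/(k+1)$ among the fictitious voters and at least $|T|/k$ among the real ones. So each objection identifies a set of ballots whose weight is too low.

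To obtain a bound that is independent of $m$, the rule gives candidates distinct labels from $[m]$ only when they are first mentioned. Fictitious ballots are sets of labels, and the initial weights favor small labels. Algorithm~\ref{alg} gives the details.

\begin{algorithm}[ht]
\caption{The reweighting rule}\label{alg}
\begin{algorithmic}
\State $\omega(B)\gets2^{-m}+\prod_{i\in B}(i+1)^{-2}$ for every $B\subseteq[m]$
\For{$s=1,2,\dots$}
\State $M_s\gets[\min\{m,2ks\}]$
\State $Q_s\gets$ the distribution of $B\cap M_s$, where $B$ is drawn proportionally to $\omega$
\State $W_s\gets$ a Droop core stable committee for $Q_s$, with candidate set $M_s$
\State give the unused labels in $W_s$ to unlabeled candidates, and propose $W_s$
\If{there is no objection}
\State \Return $W_s$
\EndIf
\State receive $T_s$, and give its unlabeled members the smallest unused labels
\State multiply $\omega(B)$ by $1+\frac1k$ for every $B$ with $u_B(T_s)>u_B(W_s)$
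\EndFor
\end{algorithmic}
\end{algorithm}

At the end of round $s$, at most $\min\{m,2ks\}$ labels are in use. By induction they all lie in $M_s$. In particular $T_s\subseteq M_s$, where we identify a labeled candidate with its label.

\begin{theorem}\label{thm:candidates}
On every profile, the reweighting rule reaches a core-stable committee after at most $2k(k+1)^2(m+1)$ objections. If the average ballot length is at most $b$, where $b\ge1$, it also receives at most $O(k^3b\log(2kb))$ objections.
\end{theorem}

\begin{proof}
Suppose that the rule has received $r\ge1$ objections on the profile $P$. Let $S=|T_1|+\dots+|T_r|$, so that $r\le S$. Write $\omega_0$ for the initial weights, and $n(B)$ for the number of rounds $s\le r$ in which $B$ supports $T_s$ against $W_s$.

The initial total weight is $1+\prod_{i=1}^m(1+(i+1)^{-2})\le1+e^{\pi^2/6-1}<3$. By Droop core stability, round $s$ multiplies the total weight by
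\[
1+\frac{Q_s(T_s\succ W_s)}k\le\exp\Big(\frac{|T_s|}{k(k+1)}\Big).
\]
No single weight exceeds the total. Hence, for every $B\subseteq[m]$,
\begin{equation}\label{eq:regret}
n(B)\ln\Big(1+\frac1k\Big)\le\frac S{k(k+1)}+\ln\frac3{\omega_0(B)}.
\end{equation}

For a real ballot $A$, let $B_A$ be the set of labels that members of $A$ hold after round $r$. Then $A$ and $B_A$ support the same objections. Since all the objections are successful,
\[
\sum_AP(A)\,n(B_A)=\sum_{s=1}^rP(T_s\succ W_s)\ge\frac Sk.
\]
Now average \eqref{eq:regret} over $P$, and use $\ln(1+\frac1k)=-\ln(1-\frac1{k+1})\ge\frac1{k+1}+\frac1{2(k+1)^2}$. This gives
\begin{equation}\label{eq:code}
r\le S\le2k(k+1)^2\sum_AP(A)\ln\frac3{\omega_0(B_A)}.
\end{equation}
Since $\omega_0\ge2^{-m}$, the sum in \eqref{eq:code} is at most $m\ln2+\ln3\le m+1$. This proves the first bound.

All labels in $B_A$ are at most $2kr$, so we also have $\omega_0(B_A)\ge(2kr+1)^{-2|A|}$. The sum in \eqref{eq:code} is therefore at most $\ln3+2b\ln(2kr+1)$. Thus $r\le24k^3b\ln(2kr+1)$, which implies $r=O(k^3b\log(2kb))$.
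\end{proof}

\begin{remark}
Once $S>2k(k+1)^2(m+1)$, inequality \eqref{eq:regret} says that every ballot supports fewer than $S/k$ of the objections. This is a Farkas certificate that the run is not a history, and all its objections have the same multiplier.
\end{remark}

\section{Many Seats and Many Candidates}\label{sec:lower}

Call a potential history \emph{fresh} if each $T_s$ is disjoint from $W_1,\dots,W_s$ and from $T_1,\dots,T_{s-1}$.

\begin{theorem}\label{thm:fresh}
For all sufficiently large $k$, every fresh potential history of length at most $2^{\lfloor k^{1/15}\rfloor}$ in which all deviations have size $\lfloor k/2\rfloor$ is a history.
\end{theorem}

\begin{corollary}\label{cor:lower}
For all sufficiently large $k$ and all $m\ge k$,
\[
D(m,k)\ge\min\big\{\lfloor m/(2k)\rfloor,\,2^{\lfloor k^{1/15}\rfloor}\big\}.
\]
If $m\ge2b$, then every ballot-free rule can be made to receive $\min\{\lfloor b/k\rfloor,2^{\lfloor k^{1/15}\rfloor}\}$ objections on a profile in which all ballots have length at most $b$.
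\end{corollary}

\begin{proof}
Fix a rule and an integer $N\le2^{\lfloor k^{1/15}\rfloor}$ with $2kN\le m$. There are enough candidates to answer each of the first $N$ proposals with $\lfloor k/2\rfloor$ candidates who have not been mentioned. By Theorem~\ref{thm:fresh}, all these answers are successful deviations for a single profile. The rule is deterministic, so this is one of its runs on that profile. Deleting all approvals outside $T_1\cup\dots\cup T_N$ keeps the deviations successful and leaves ballots of length at most $kN$.
\end{proof}

The following example shows how voters can exploit knowledge of future proposals.

\begin{example}
Let $k\ge4$ be even, and suppose that the chair always proposes the union of the last two objections. Consider a voter who approves one member of $T_s$, two members of $T_{s+1}$, and no member of $T_{s+2}$ or $T_{s+3}$, and who repeats this pattern. In round $s+4$ her utility is zero again, so she supports two objections out of every four. Four voters with shifted patterns give each objection half of the electorate, for as long as new candidates last.
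\end{example}

For an arbitrary chair, we construct a random ballot that supports each objection with probability at least $\lfloor k/2\rfloor/k$. Its distribution is the required profile. To support $T_s$, the voter must approve one member of $T_s$ for each member of $W_s$ that she approves, and one more. So approvals breed further approvals, and we must keep them from filling an entire objection. If the voter joined rounds independently with probability $\lfloor k/2\rfloor/k$, this process would be exactly critical. We make it subcritical by tilting her approvals away from committees that she is likely to object to later.

\subsection{Parameters and levels}

Fix a fresh potential history $(W_1,T_1),\dots,(W_N,T_N)$ as in the theorem. Let $t=\lfloor k/2\rfloor$ and $p=t/k\in[\frac13,\frac12]$, and put
\[
L=\lfloor k^{1/15}\rfloor,\quad\delta=L^{-7},\quad a=16L\delta,\quad K=100L,\quad
\ell=\Big\lceil\frac{\ln(1/\delta)}\delta\Big\rceil,\quad h=\lceil5\sqrt\ell\,\rceil.
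\]
We have $h=\Theta(L^{7/2}\sqrt{\ln L})$ and $aK\ell=O(L^2\ln L)$. Also $aK=O(L^{-5})$ and $a^2Kh/\delta=O(L^{-1/2}\sqrt{\ln L})$. So for large $k$,
\begin{equation}\label{eq:params}
aK\le\tfrac1{20},\qquad a^2Kh\le2\delta,\qquad2\ell Ke^{aK\ell-h}\le\delta^3,\qquad\ell\delta^3\le1.
\end{equation}

A candidate may sit in very many committees, and the voter cannot take all of them into account. We first choose the ones that she will take into account. Let $V_0=[N]$ and
\[
V_{j+1}=\Big\{s\in V_j:\sum_{v\in V_j}|W_v\cap T_s|>2k\Big\}.
\]
The sets $T_s$ are disjoint, so $\sum_{s\in V_j}\sum_{v\in V_j}|W_v\cap T_s|\le k|V_j|$. Hence $|V_{j+1}|<|V_j|/2$ whenever $V_j$ is non-empty. Since $N\le2^L$, we get $V_L=\emptyset$. The \emph{level} $\lev(s)\in\{0,\dots,L-1\}$ of round $s$ is the largest $j$ with $s\in V_j$. For $c\in T_s$, let
\[
U(c)=\{v\in[N]:c\in W_v\text{ and }\lev(v)\ge\lev(s)\}.
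\]
By freshness, all rounds in $U(c)$ are later than $s$. By the definition of the levels, $\sum_{c\in T_s}|U(c)|\le2k\le6t$. Call $c$ \emph{light} if $|U(c)|\le K$, and \emph{heavy} otherwise. At most a $6/K$ fraction of each $T_s$ is heavy.

\subsection{The random ballot}

Draw independent uniform signs $\sigma_1,\dots,\sigma_N\in\{-1,1\}$. A positive sign will make the voter more likely to object in that round. For $c\in T_s$, define
\[
\xi_c=\begin{cases}\prod_{v\in U(c)}(1-a\sigma_v)&\text{if $c$ is light,}\\[2pt]1-a/4&\text{if $c$ is heavy,}\end{cases}
\qquad\qquad f_c=(1+\delta)\Big(1+\frac{\sigma_s}2\Big)\xi_c.
\]
For each round $s$, define
\[
Z_s=\frac1t\sum_{c\in T_s}\xi_c,\qquad\qquad\pi_s=p\,(1+\delta)\Big(1+\frac{\sigma_s}2\Big)Z_s.
\]
By \eqref{eq:params}, all $\xi_c$ and $Z_s$ lie in $[0.9,1.1]$. Hence $0\le\pi_s\le\frac12\cdot1.1\cdot\frac32\cdot1.1<1$.

Given the signs, we build a ballot $A\subseteq T_1\cup\dots\cup T_N$ by choosing $A\cap T_s$ for $s=1,\dots,N$ in turn. Each approved candidate gets an \emph{age} in $[\ell]$. By freshness, $A\cap W_s$ is completely determined before round $s$. Call round $s$ \emph{saturated} if $u_A(W_s)+1>t/2$ or if some member of $A\cap W_s$ has age $\ell$. Round $s$ proceeds as follows.
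\begin{enumerate}
\item With a new coin, declare the round \emph{active} with probability $\pi_s$. If it is inactive or saturated, set $A\cap T_s=\emptyset$ and go to the next round.
\item Otherwise, let $A\cap T_s$ be a random subset of $T_s$ of size exactly $u_A(W_s)+1$ that contains each $c\in T_s$ with probability $(u_A(W_s)+1)\,\xi_c/(tZ_s)$.
\item Choose a uniformly random bijection from $A\cap T_s$ to $(A\cap W_s)\cup\{*\}$, where $*$ is a symbol of age $0$. Each member of $A\cap T_s$ gets the age of its image plus one.
\end{enumerate}
Step 2 is possible because the prescribed probabilities lie in $[0,1]$ and sum to the integer $u_A(W_s)+1$. Such a vector is a convex combination of $0/1$ vectors with the same sum. All probabilities can be taken to be rational, so the distribution of $A$ is a profile. If round $s$ is active and not saturated, then $A$ supports $T_s$ against $W_s$.

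\begin{lemma}\label{lem:active}
Each round is active with probability at least $p+\delta/6$.
\end{lemma}

\begin{proof}
The variable $Z_s$ depends only on the signs of later rounds, so it is independent of $\sigma_s$. Light candidates have $\E\xi_c=1$, and thus $\E Z_s\ge1-\frac6K\cdot\frac a4\ge1-\frac\delta4$. Therefore
$\E\pi_s\ge p(1+\delta)(1-\frac\delta4)\ge p(1+\frac\delta2)\ge p+\frac\delta6$.
\end{proof}

\subsection{Analysis of the construction}

It remains to show that saturation has probability $o(\delta)$. For $j\in[\ell]$, let $X_{v,j}$ be the number of members of $A\cap W_v$ of age $j$, and let $X_{v,0}=1$.

A \emph{chain of length $j$ from round $v$} is a sequence of candidates $c_1,\dots,c_j$ for which there are rounds $v=s_0,s_1,\dots,s_j$ with $c_i\in W_{s_{i-1}}\cap T_{s_i}$ for all $i$. The candidates determine the rounds, and $s_0>s_1>\dots>s_j$. There are at most $k^j$ such chains.

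\begin{lemma}\label{lem:chains}
For all $v\in[N]$ and $j\in[\ell]$, we have $\E X_{v,j}\le k^{-j}\sum\E[f_{c_1}\cdots f_{c_j}]$, where the sum is over all chains of length $j$ from $v$.
\end{lemma}

\begin{proof}
Condition on the signs and on all choices made before round $s$. The probability that a given $c\in T_s$ is approved and gets age $j$ is at most
\[
\pi_s\cdot\frac{(u_A(W_s)+1)\,\xi_c}{tZ_s}\cdot\frac{X_{s,j-1}}{u_A(W_s)+1}=\frac{f_c}k\,X_{s,j-1}.
\]
Hence $\E[X_{v,j}\mid\sigma]\le\sum_s\sum_{c\in W_v\cap T_s}\frac{f_c}k\,\E[X_{s,j-1}\mid\sigma]$. Apply this $j$ times and average over the signs.
\end{proof}

For a chain $c_1,\dots,c_j$ and a round $w$, let $n_w$ be the number of indices $i$ such that $c_i$ is light and $w\in U(c_i)$. Note that $\sum_wn_w\le Kj$. The next lemma isolates the gain from tilting. It also shows the cost, which arises when several members of a chain respond to the same sign.

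\begin{lemma}\label{lem:weight}
Every chain of length $j\ge1$ satisfies $\E[f_{c_1}\cdots f_{c_j}]\le2e^{-3\delta j}\prod_w\cosh(an_w)$.
\end{lemma}

\begin{proof}
Let $g$ be the number of heavy candidates in the chain. Let $\chi_w=1$ if $w\in\{s_1,\dots,s_j\}$, and $\chi_w=0$ otherwise. Since the signs are independent,
\[
\E[f_{c_1}\cdots f_{c_j}]=(1+\delta)^j\Big(1-\frac a4\Big)^g\prod_w\E\Big[\Big(1+\frac{\sigma_w}2\Big)^{\chi_w}(1-a\sigma_w)^{n_w}\Big].
\]
Because $0\le1-a\sigma_w\le e^{-a\sigma_w}$, the factor belonging to $w$ is at most
\[
\cosh(an_w)\Big(1-\frac{\chi_w}2\tanh(an_w)\Big).
\]
This is always at most $\cosh(an_w)$. If $\chi_w=1$ and $n_w\ge1$, it is at most $(1-\frac a4)\cosh(an_w)$, since $\tanh a\ge a/2$.

Call an index $i\in\{2,\dots,j\}$ \emph{marked} if $s_{i-1}\in U(c_i)$. Each marked index contributes its own factor $1-\frac a4$. If $c_i$ is heavy, it is counted in $g$. If $c_i$ is light, then the round $w=s_{i-1}$ has $\chi_w=1$ and $n_w\ge1$, and these rounds are different for different $i$.

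An unmarked index has $\lev(s_i)>\lev(s_{i-1})$. There are only $L$ levels, so any $L$ consecutive indices include a marked one. Thus at least $\lfloor(j-1)/L\rfloor\ge j/L-1$ indices are marked. The lemma follows, because
\[
(1+\delta)^j\exp\Big(-\frac a4\Big(\frac jL-1\Big)\Big)\le e^{a/4}e^{-3\delta j}\le2e^{-3\delta j}.\qedhere
\]
\end{proof}

Call a chain \emph{crowded} if $n_w>h$ for some $w$. Crowded chains are rare, because a chain moves backwards in time and can therefore visit the members of a fixed committee in only one order.

\begin{lemma}\label{lem:crowded}
For $j\le\ell$, at most $k^j\ell Ke^{-h}$ chains of length $j$ from a given round are crowded.
\end{lemma}

\begin{proof}
In a crowded chain, there are an index $i$ with $c_i$ light, a round $w\in U(c_i)$, and $h$ later positions that hold members of $W_w$. We count the ways to choose these data.

There are at most $\ell$ choices of $i$. Given $i$, there are at most $k^i$ choices of $c_1,\dots,c_i$, and then at most $K$ choices of $w$. There are at most $\binom\ell h$ choices of the later positions, and at most $\binom kh$ choices of the set of members of $W_w$ that fill them. The order of these members is forced, because $s_1>\dots>s_j$. Each of the remaining $j-i-h$ entries has at most $k$ choices, given the entry before it. Using $h!\ge(h/e)^h$ and $h^2\ge25\ell$, the total is at most
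\[
\ell K\binom\ell h\binom khk^{j-h}\le k^j\ell K\frac{\ell^h}{(h!)^2}\le k^j\ell K\Big(\frac{e^2}{25}\Big)^h\le k^j\ell Ke^{-h}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fresh}]
Fix a round $v$ and let $j\in[\ell]$. For a chain of length $j$ that is not crowded, the inequality $\cosh x\le e^{x^2/2}$ and \eqref{eq:params} give
\[
\prod_w\cosh(an_w)\le e^{a^2hKj/2}\le e^{\delta j}.
\]
For a crowded chain, we use the cruder bound $\prod_w\cosh(an_w)\le e^{aK\ell}$. Lemmas~\ref{lem:chains}, \ref{lem:weight} and~\ref{lem:crowded}, together with \eqref{eq:params}, now yield
\[
\E X_{v,j}\le2e^{-2\delta j}+2\ell Ke^{aK\ell-h}\le2e^{-2\delta j}+\delta^3.
\]
In particular, $\E X_{v,\ell}\le3\delta^2$, and
\[
\E[u_A(W_v)+1]=\sum_{j=0}^\ell\E X_{v,j}\le1+\frac2{e^{2\delta}-1}+\ell\delta^3\le\frac3\delta.
\]
We have $t\ge k/3$ and $k\ge L^{15}=L/\delta^2$. By Markov's inequality, round $v$ is saturated with probability at most
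\[
3\delta^2+\frac2t\cdot\frac3\delta\le3\delta^2+\frac{18\delta}L,
\]
which is less than $\delta/6$ for large $k$. By Lemma~\ref{lem:active}, round $v$ is active and not saturated with probability at least $p$. So the distribution $P$ of $A$ satisfies $P(T_v\succ W_v)\ge|T_v|/k$ for every $v$.
\end{proof}

\begin{remark}
The lower bound persists if the chair is also told what fraction of the voters supports each objection. Let the voter skip round $s$ according to a further independent coin, and choose the biases of these coins in order so that each objection has support exactly $p$. The proof of Lemma~\ref{lem:chains} only bounds approval probabilities from above, so the analysis still applies.
\end{remark}

\section{Randomization}\label{sec:random}

The profile in Section~\ref{sec:lower} depends on all the proposals. If the profile is fixed in advance and the chair may toss coins, she can escape that adversary quickly. Consider the following rule. After an objection $T$ to $W$, add a uniformly random member of $T\setminus W$, and then delete a uniformly random one of the resulting $k+1$ candidates. Its analysis is the standard swap argument for PAV \citep{aziz2017,aziz2018,brill2022}, which we include for comparison.

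\begin{proposition}
Fix a profile. The expected number of objections that this rule receives before it either reaches the core or receives an objection that intersects its proposal is at most $k(k+1)H(k)$.
\end{proposition}

\begin{proof}
The PAV score $\sum_AP(A)H(u_A(W))$ of a committee lies in $[0,H(k)]$. Let $T$ be a successful deviation disjoint from $W$. Adding a random member of $T$ raises the expected score by
\[
\frac1{|T|}\sum_AP(A)\frac{u_A(T)}{u_A(W)+1}\ge\frac{P(T\succ W)}{|T|}\ge\frac1k.
\]
In the deletion, a ballot that approves $u\ge1$ of the $k+1$ candidates loses $1/u$ with probability $u/(k+1)$. So the expected loss is at most $1/(k+1)$, and the expected net gain is at least $1/(k(k+1))$. Summing the expected gains over the rounds with disjoint objections, up to the stopping time, proves the claim.
\end{proof}

The objections in Theorem~\ref{thm:fresh} are disjoint from the proposals they answer. For such objections and sufficiently many candidates, randomized rules therefore need $O(k^2\log k)$ rounds in expectation, while deterministic rules need $2^{\Omega(k^{1/15})}$. The argument does not cover general objections, since even a committee with maximum PAV score can be blocked when $k\ge8$ \citep{peters2025}.

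\section{Conclusions}

Revising a committee in response to objections can always be made to reach the core, and the objections are the only information needed. Their number is polynomial in the committee size and the average ballot length. By \eqref{eq:main}, the worst case for deterministic rules grows linearly in $m$, up to factors polynomial in $k$, over the range $2k\le m\le2^{\lfloor k^{1/15}\rfloor}$, and $\sup_mD(m,k)=2^{k^{\Theta(1)}}$. We have not tried to optimize the exponents.

Two questions remain. Can a randomized rule always reach the core after a number of objections polynomial in $k$ alone? And can a rule with the guarantee of Theorem~\ref{thm:candidates} run in polynomial time? Ours stores a weight for every possible ballot.

\appendix
\section{The Constant in Theorem~\ref{thm:bgp}}\label{app}

The objective function and the strategy of adding and then deleting a candidate are due to \citet{bgp2026}. Their Section~5 defines the \emph{harmonic entropy} $F$ of a finite probability vector. It is continuous, concave and symmetric, it ignores zero coordinates, and it equals $H(d-1)$ on the uniform vector with $d$ coordinates. It also satisfies the following identity. If the probability vector $z'$ arises from $z$ by lowering all coordinates above some $\tau$ to $\tau$ and appending a coordinate equal to $\tau$, then
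\begin{equation}\label{eq:rh}
F(z')=F(z)+\max_iz_i.
\end{equation}
For every $z$ there is exactly one such $\tau$, and $\tau\le\max_iz_i$.

Expectations below are over $A\sim P$, and we ignore ballots of probability zero. A \emph{payment system} for $Y\subseteq C$ gives each ballot a probability vector $z_A=(r_A,(p_{A,c})_{c\in A\cap Y})$, with $p_{A,c}\le r_A$, such that each \emph{load} $\E[p_{A,c}]$ is at most $q$. Here $p_{A,c}=0$ for $c\notin A$, and $r_A$ is called the reserve. Let $\Phi(Y)$ be the maximum of $\E F(z_A)$ over payment systems. Concavity and symmetry give $0\le\Phi(Y)\le H(|Y|)$.

\paragraph{Adding a candidate.}
Take an optimal system for $W$, and suppose $P(T\succ W)\ge q|T|$. Each supporter approves more members of $T\setminus W$ than of $W\setminus T$, so
\[
r_A\,u_A(T\setminus W)+\sum_{c\in T\cap W}p_{A,c}\ge1.
\]
Taking expectations shows that some $y\in T\setminus W$ has $\gamma:=\E[r_A\one_{y\in A}]\ge q$. For each ballot that approves $y$, form $z'_A$ as in \eqref{eq:rh}, paying the new coordinate to $y$. Use the mixture of $z'_A$ and $(z_A,0)$ that puts weight $q/\gamma$ on $z'_A$. This gives a payment system for $Y=W\cup\{y\}$, and concavity yields $\Phi(Y)\ge\Phi(W)+q$.

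\paragraph{Deleting a candidate.}
Among the optimal systems for $Y$, take one that minimizes $\E\|z_A\|_2^2$. Let $J$ be the set of members of $Y$ with load below $q$. It is non-empty because $(k+1)q>1$. We have $p_{A,c}=r_A$ whenever $c\in A\cap J$. Otherwise, we could move a little mass to $c$, equally from all largest coordinates of $z_A$. This would preserve feasibility and lower the norm, and by concavity and symmetry it would not lower $F$.

Set $p'_{A,c}=p_{A,c}$ for $c\in Y\setminus J$. For ballots that meet $J$, and for $c\in J$, define
\[
\rho_A=\frac{1-\sum_{e\in Y\setminus J}p'_{A,e}}{|A\cap J|},\qquad R_c=\E[\rho_A\one_{c\in A}].
\]
Initially $\rho_A\ge r_A$. While some $c\in J$ has $R_c>q$, choose $p'_{A,c}\in[r_A,\rho_A]$ for its approvers, and $p'_{A,c}=0$ for the other ballots, so that $\E[p'_{A,c}]=q$. Then remove $c$ from $J$ and recompute $\rho$ and $R$. This never lowers $\rho_A$ for a ballot that still meets $J$, and the $p'$-payments of each ballot continue to sum to at most $1$. At all times,
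\[
\sum_{c\in J}R_c\le1-q\,(k+1-|J|)\le\frac{|J|}{k+1}.
\]
So $J$ never becomes empty, and at the end some $x\in J$ has $R_x\le\frac1{k+1}$.

Define a system for $Y\setminus\{x\}$ as follows. Ballots that do not approve $x$ keep $z_A$. A ballot that approves $x$ has reserve $\rho_A$, pays $\rho_A$ to each other member of $A\cap J$, and pays $p'_{A,c}$ to each $c\in Y\setminus J$. Its coordinates sum to $1$, and the reserve is a largest coordinate. The load of $c\notin J$ is at most $\E[p'_{A,c}]=q$, and the load of $c\in J\setminus\{x\}$ is at most $R_c\le q$. For a ballot that approves $x$, the operation in \eqref{eq:rh} with $\tau=r_A$ turns its new vector back into $z_A$. So its entropy has fallen by exactly $\rho_A$. Hence
\[
\Phi(Y\setminus\{x\})\ge\Phi(Y)-R_x\ge\Phi(W)+q-\tfrac1{k+1}.
\]
This exceeds $\Phi(W)$, so $x\ne y$, as required. \qed

\end{document}
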